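# Limits of reversible athermality for quantum processes with interacting outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badhani, Dhanuja G.S. and Das showed that the athermality of a quantum channel is asymptotically reversible under Gibbs preserving superchannels, provided that its uses are identical and independent and its outputs do not interact. We determine how far these assumptions can be relaxed. For every few-body Hamiltonian on $n$ sites, at a sufficiently small fixed error, we find up to constants the largest gap between formation cost and distillation yield over all product channels. For extensive few-body Hamiltonians, all product channels are reversible if and only if no single site has an extensive coupling. For noisy circuits of depth $t\le n^{1/\nu}$ on a $\nu$-dimensional qubit lattice, with a Hamiltonian of bounded local strength, the gap is $O(\sqrt{nt^\nu})$. This order is attained at zero Hamiltonian and small error. We also construct an $n$-body interaction of norm one that destroys the exponential strong converse. The upper bounds on the gap follow from a one-shot theorem that allows arbitrary Hamiltonians and entangled inputs, and needs neither translation invariance nor ergodicity.

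## I. Introduction

A free energy governs a resource theory when the resource needed to form an object equals the resource that can be distilled from it. Ref. [1] establishes this for quantum channels. The free object is the channel $\mathcal T^\beta$ that always outputs the thermal state, and both rates equal $\frac\beta2F^\beta[\mathcal N]$, where $F^\beta[\mathcal N]=\beta^{-1}D[\mathcal N\|\mathcal T^\beta]$.

The proof compares $\mathcal N^{\otimes n}$ with $(\mathcal T^\beta)^{\otimes n}$ using Refs. [2,3], so it describes outputs that form an ideal gas. The outputs of a many-body device usually interact, and its noise spreads as it runs. We ask how much interaction, and how much spreading, reversibility can tolerate.

For states with translation-invariant local Hamiltonians, reversibility follows from ergodicity [4,5]. A channel, however, must be formed correctly on all inputs, including nonergodic ones. Even its best input can be strongly correlated. For the identity channel the best input is the Gibbs state at inverse temperature $-\beta$, which may lie at phase coexistence.

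### A. Main Results

Let $\Delta^\varepsilon$ be the formation cost minus the distillation yield at error $\varepsilon$. Let $\partial_jH$ be the part of the output Hamiltonian $H$ that is traceless on site $j$, and let $\Gamma(H)=\|\sum_j(\partial_jH)^2\|$.

We first bound $\Delta^\varepsilon$ for any Hamiltonian, in terms of the sets of outputs that each independent noise source can reach (Theorem 1). We then prove matching lower bounds.

| Channels | Output Hamiltonian | Order of the largest gap |
|---|---|---|
| Product channels | Each given few-body $H$ | $\sqrt n+\beta\sqrt{\Gamma(H)}$ (Theorem 2) |
| Noisy lattice circuits of depth $t\le n^{1/\nu}$ | Worst case at bounded $\beta J$, with $J$ the local strength | $\sqrt{nt^\nu}$ (Theorem 3) |

TABLE I. The error is fixed and sufficiently small. The lower bounds hold up to an additive constant.

Theorem 2 gives a necessary and sufficient condition on few-body Hamiltonians for all product channels to be reversible (Corollary 1). Theorem 3 shows that reversibility persists until the light cone of the noise is comparable to the size of the system.

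Finally, the exponential strong converse noted in Ref. [1] extends to product channels with few-body interactions of bounded local strength. It fails for an $n$-body interaction of norm one. The same example shows that our formation bound has the optimal dependence on the error (Theorem 4).

### B. Outline

Section II fixes notation. Section III gives the upper bound. Section IV gives the lower bounds and discusses earlier work. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries

All systems are finite dimensional, and $\|\cdot\|$ is the operator norm or the vector norm. Channels map $A'$ to $A=A_1\cdots A_n$, with $|A_j|=d\ge2$ and $|A'|=|A|$. A *product channel* is a tensor product of $n$ channels on $d$-level systems, not necessarily identical.

*Hamiltonians.*— Write $H=\sum_Xh_X$, where $h_X$ acts on the set of sites $X$. We call $H$ *$k$-body* if $|X|\le k$ for all terms. It has *local strength* $J$ if $\sum_{X\ni j}\|h_X\|\le J$ for all $j$. For a set of sites $S$, put
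$$\partial_SH=H-d^{-|S|}\,\mathbb 1_S\otimes\operatorname{tr}_SH .$$
For $\beta>0$, let $\gamma=e^{-\beta H}/Z$ and $\mathcal T^\beta(\cdot)=\operatorname{tr}[\cdot]\,\gamma$. We abbreviate
$$\mu:=\beta F^\beta[\mathcal N]=\max_{\psi_{RA'}}D(\mathcal N(\psi)\|\psi_R\otimes\gamma).$$
Pure inputs with $|R|=|A'|$ suffice. The hypothesis-testing divergence $D_H^\delta[\mathcal N\|\mathcal T^\beta]$ and the sandwiched Rényi divergence $D_\alpha[\mathcal N\|\mathcal T^\beta]$ are defined by the same maximization.

*Distillation and formation.*— The golden unit of Ref. [1] is the identity channel $\mathrm{id}_m$ with trivial Hamiltonian. The yield $\mathrm{Dist}^\varepsilon$ is the largest $\ln m$ such that a Gibbs preserving superchannel converts $\mathcal N$ into $\mathrm{id}_m$ within error $\varepsilon$. The cost $\mathrm{Cost}^\varepsilon$ is the smallest $\ln m$ for the reverse conversion. The error is the purified distance $P$, maximized over inputs with a reference.

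Theorem 2 of Ref. [1], with $m$ rounded to an integer, states that
$$\mathrm{Dist}^\varepsilon=\ln\big\lfloor e^{D_H^{\varepsilon^2}[\mathcal N\|\mathcal T^\beta]/2}\big\rfloor,\qquad \mathrm{Cost}^\varepsilon=\ln\big\lceil e^{D_\infty^{\varepsilon}[\mathcal N\|\mathcal T^\beta]/2}\big\rceil .\tag{1}$$
Here $D_\infty^\varepsilon$ is the least $\ln\lambda$ such that $\lambda\mathcal T^\beta-\mathcal M$ is completely positive for some channel $\mathcal M$ with $P[\mathcal M,\mathcal N]\le\varepsilon$. We often omit the arguments $[\mathcal N\|\mathcal T^\beta]$.

Set $\Delta^\varepsilon=\mathrm{Cost}^\varepsilon-\mathrm{Dist}^\varepsilon$. A sequence of $n$-site channels is *reversible* if $\Delta^\varepsilon/n\to0$ for every fixed $\varepsilon\in(0,1)$.

*Information density.*— Let $\rho=\sum_xp_x|a_x\rangle\langle a_x|$ be a state supported within $\sigma=\sum_yq_y|b_y\rangle\langle b_y|\ge0$. The random variable $\xi(\rho\|\sigma)$ equals $\ln(p_x/q_y)$ with probability $p_x|\langle a_x|b_y\rangle|^2$. Its mean is $D(\rho\|\sigma)$, and its second moment is $\operatorname{tr}\rho(\ln\rho-\ln\sigma)^2$. We use two known facts about tests $0\le\Lambda\le\mathbb 1$, valid for all real $a$.

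**(F1)** Some test satisfies $\operatorname{tr}\rho\Lambda\ge\Pr[\xi\ge a]$ and $\operatorname{tr}\sigma\Lambda\le e^{-a}$ [6].

**(F2)** Every test satisfies $\operatorname{tr}\rho(\mathbb 1-\Lambda)+e^a\operatorname{tr}\sigma\Lambda\ge\frac12\Pr[\xi\le a]$ [7].

## III. Reversibility with interacting outputs

**Definition 1 (Noise footprints).** Let $S_1,\dots,S_M$ be nonempty sets of sites, with $M\ge1$. They are *noise footprints* of $\mathcal N$ if there is a unitary $U:A'B_1\cdots B_M\to AE$ with two properties:

1. $\mathcal N=\operatorname{tr}_EV(\cdot)V^\dagger$, where $V=U|0\rangle_{B_1}\cdots|0\rangle_{B_M}$.
2. For every operator $X$ on $B_i$, the operator $UXU^\dagger$ acts trivially on the output sites outside $S_i$.

The associated *fluctuation scale* is
$$v=\Big(\sum_i\ell_i^2\Big)^{1/2}+\beta\Big\|\sum_i(\partial_{S_i}H)^2\Big\|^{1/2},\qquad \ell_i=\ln\big(2d^{|S_i|}\big).\tag{2}$$

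We always have $v\ge\ln4$. A product channel has footprints $S_j=\{j\}$, obtained by dilating each factor with $|B_j|=|E_j|=d^2$. Its fluctuation scale is
$$v_H=\sqrt n\,\ln(2d)+\beta\sqrt{\Gamma(H)} .$$

**Theorem 1 (One-shot reversibility).** For every Hamiltonian, every channel with fluctuation scale $v$, and every $\varepsilon\in(0,1)$,
$$D_H^{\varepsilon^2}\ge\mu-\frac v\varepsilon,\qquad D_\infty^\varepsilon\le\mu+\frac{24\,v}{\sqrt\varepsilon}.\tag{3}$$
Consequently $\Delta^\varepsilon\le14v/\varepsilon$. Moreover, $\mathrm{Dist}^\varepsilon$ and $\mathrm{Cost}^\varepsilon$ both lie within $C_\varepsilon v$ of $\frac\beta2F^\beta[\mathcal N]$, where $C_\varepsilon$ depends only on $\varepsilon$.

The theorem rests on two statements, proved in Appendices A.1 and A.2. For a pure input $\psi$, write $\xi_\psi=\xi(\mathcal N(\psi)\|\psi_R\otimes\gamma)$.

**Proposition 1.** (i) If $\psi$ attains the maximum $\mu$, then $\operatorname{Var}\xi_\psi\le v^2$.

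(ii) For every pure input $\psi$ and every $r>0$, we have $\Pr[\xi_\psi\ge\mu+r]\le(13v/r)^4$.

**Lemma 1.** Let $\varepsilon\in(0,1)$. If $\Pr[\xi_\psi>a]\le\varepsilon^2/8$ for every pure input, then $D_\infty^\varepsilon\le a+\frac12\ln(8/\varepsilon^2)$.

*Proof of Theorem 1.* The first bound in (3) follows from Proposition 1(i), Chebyshev's inequality and (F1).

For the second, apply Proposition 1(ii) and Lemma 1 with $a-\mu=13v(8/\varepsilon^2)^{1/4}\le22v/\sqrt\varepsilon$. Then use $\frac12\ln(8/\varepsilon^2)\le2v/\sqrt\varepsilon$. Each rounding in (1) costs at most $\ln2\le v/2$, which gives the bound on $\Delta^\varepsilon$.

The purified distance dominates the trace distance, so $D_H^\delta\le D_\infty^\eta-\ln(1-\delta-\eta)$ whenever $\delta+\eta<1$. Combining this with (3) bounds $D_H^{\varepsilon^2}$ from above and $D_\infty^\varepsilon$ from below. ∎

## IV. Lower bounds on irreversibility

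We first turn fluctuations of the information density into a gap.

**Lemma 2.** Let $\mathcal N$ replace its input by $\rho$. Suppose that $\xi(\rho\|\gamma)$ has variance $\Sigma^2>0$ and fourth central moment at most $\kappa\Sigma^4$. Then, for $\varepsilon\le1/(64\kappa)$,
$$\Delta^\varepsilon\ge\frac{\Sigma}{4\sqrt\kappa}-\ln(64\kappa).$$

*Proof.* Let $Y=\xi-\mu$ and $a=\Sigma/(4\sqrt\kappa)$. Hölder's inequality gives $\mathbb E|Y|\ge\Sigma/\sqrt\kappa$. Since $\mathbb EY=0$, the positive and negative parts of $Y$ both have mean at least $2a$. By Cauchy–Schwarz, $2a\le a+\Sigma\sqrt{\Pr[\pm Y\ge a]}$. Both tails therefore have probability at least $1/(16\kappa)$.

Applying the test of (F1) to the output of an approximating channel gives $D_\infty^\varepsilon\ge\mu+a-\ln(64\kappa)$. Fact (F2) gives $D_H^{\varepsilon^2}\le\mu-a+\ln(64\kappa)$. Now use (1). ∎

### A. Which interactions preserve reversibility

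**Theorem 2 (Matching bounds for each Hamiltonian).** There are constants $\varepsilon_0,c,C>0$, depending only on $k$ and $d$, such that for every $k$-body Hamiltonian $H$, every $\beta>0$ and every $0<\varepsilon\le\varepsilon_0$,
$$c\,v_H-C\ \le\ \sup_{\mathcal N\ \mathrm{product}}\Delta^\varepsilon[\mathcal N]\ \le\ \frac{14\,v_H}{\varepsilon}.$$
The lower bound is achieved by a product of replacer channels that are identical up to on-site unitaries.

The proof is in Appendix A.3. Thus, for few-body Hamiltonians, no product channel has a gap of larger order than the worst product state, although the channel must be formed on all entangled inputs.

**Corollary 1.** Fix $k,d,\beta$, and let $H_n$ be $k$-body Hamiltonians on $n$ sites. All sequences of product channels are reversible if and only if $\Gamma(H_n)=o(n^2)$. If $\|H_n\|=O(n)$, this is equivalent to
$$\max_j\|\partial_jH_n\|=o(n).$$

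*Proof.* The first claim follows from Theorems 1 and 2. The second follows from
$$\max_j\|\partial_jH\|^2\le\Gamma(H)\le C_{k,d}\,\|H\|\max_j\|\partial_jH\|.\tag{4}$$
The left inequality is immediate, and the right one is proved in Appendix A.3. ∎

*Examples.*— Consider qubits with $H=\sum_{i<j}\mathsf J_{ij}\sigma^z_i\sigma^z_j+h\sum_j\sigma^x_j$, where $\mathsf J$ is symmetric with zero diagonal. Then $(\partial_jH)^2=(\sum_i\mathsf J_{ji}\sigma_i^z)^2+h^2$, so $\Gamma(H)\le n(\|\mathsf J\|^2+h^2)$. The gap is $O(\sqrt n)$ whenever $\|\mathsf J\|$ and $h$ are bounded. This includes, with high probability, the Sherrington–Kirkpatrick spin glass at any fixed temperature.

In contrast, the central-spin Hamiltonian $\sigma_1^z\sum_{j>1}\sigma_j^z$ is extensive and two-body, yet it admits irreversible product channels.

### B. Correlated noise

Place $n=L^\nu$ qubits on $\{1,\dots,L\}^\nu$. A *noisy circuit* of depth $t$ has $t$ layers. Each layer applies arbitrary channels to disjoint single sites or nearest-neighbor pairs.

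**Theorem 3 (Noisy circuits).** Let $1\le t\le L$.

(a) If $H$ has local strength $J$, then for $\varepsilon\in(0,1)$ every noisy circuit of depth $t$ satisfies
$$|\Delta^\varepsilon|\le C_{\nu,\varepsilon}(1+\beta J)\sqrt{nt^\nu}.$$

(b) For $H=0$, some noisy circuit of depth $t$ satisfies $\Delta^\varepsilon\ge c_\nu\sqrt{nt^\nu}-\ln192$ for all $\varepsilon\le1/192$, where $c_\nu>0$.

*Proof.* (a) Dilate each gate with its own ancilla. Partition the lattice into at most $(2L/t)^\nu$ boxes of side at most $t$, and assign each gate to a box containing one of its sites. Let $B_i$ collect the ancillas assigned to box $i$.

The light cone of $B_i$ gives a footprint with $|S_i|\le(3t)^\nu$. Also $\ell_i\le2|S_i|$ and $\|\partial_{S_i}H\|\le2J|S_i|$. Hence $v\le2\cdot18^{\nu/2}(1+\beta J)\sqrt{nt^\nu}$, and Theorem 1 applies.

(b) Let $s=\max\{1,\lfloor t/2\nu\rfloor\}$, so that $s\ge t/4\nu$. Choose $q=\lfloor L/s\rfloor^\nu\ge n/(2s)^\nu$ disjoint cubes, each with $b=s^\nu$ sites. Reset the remaining sites to $|0\rangle$, and prepare in each cube the state
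$$\tfrac12|0^b\rangle\langle0^b|+\tfrac12\,\mathbb 1/2^b .$$

For $s=1$ this takes one layer. Otherwise, reset the cube with a fair random bit at one corner, and copy that bit across the cube. Then measure each qubit, preparing $|0\rangle$ on outcome $0$ and $\mathbb 1/2$ on outcome $1$. The depth is $\nu(s-1)+2\le t$.

Up to an additive constant, the information density is $\ln(2^b+1)$ times a binomial variable with $q$ trials and success probability $p=(1+2^{-b})/2$. Since $p(1-p)\ge3/16$, we have $\Sigma^2\ge\frac3{16}q(b\ln2)^2$. The kurtosis is $3+\frac{1-6p(1-p)}{qp(1-p)}\le3$. Apply Lemma 2 with $\kappa=3$. ∎

### C. Dependence on the error

The fidelity of a conversion means $1-P^2$.

**Theorem 4 (Limits of the exponential strong converse).**

(a) Let $\mathcal N$ be a product channel, and let $H$ be a sum of $k$-body terms with local strength $J$. If $\theta=1-1/\alpha\in(0,1)$ satisfies $2k\beta J\theta\le1$, then
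$$D_\alpha\le\mu+C\theta n,\qquad C=\pi(3d+2\beta J)^2 .$$
Any distillation of $\mathrm{id}_m$ with $2\ln m\ge\mu+\delta n$ has fidelity at most $e^{-\theta(\delta-C\theta)n}$.

(b) Let $\mathcal N$ reset each of $n$ qubits to $|0\rangle$, and let
$$H=\sum_j|1\rangle\langle1|_j+|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n| .$$
Then $v_H\le(\ln4+\frac32\beta)\sqrt n$, while
$$D_H^{\,1-1/(4n^2)}\ge\mu+\beta n,\qquad D_\infty^{1/(4n)}\ge\mu+\beta n-2\ln(4n).$$

In (b), a yield exceeding $\mu/2$ by an extensive amount is achievable with fidelity $1/(4n^2)$. Also $v_H/\sqrt\varepsilon=O(n)$ at $\varepsilon=1/(4n)$. Thus the factor $\varepsilon^{-1/2}$ in (3) cannot be replaced by any function that is $o(\varepsilon^{-1/2})$.

*Proof.* Part (a) is proved in Appendix A.4.

For (b), we have $\|\partial_jH\|\le3/2$ and $\mu=\ln Z$. The span of $|0^n\rangle$ and $|1^n\rangle$ is invariant under $H$. It contains a unit eigenvector $\chi\propto|0^n\rangle+E_+|1^n\rangle$, whose eigenvalue satisfies $E_+=n+1/E_+\ge n$. Hence
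$$|\langle\chi|0^n\rangle|^2=\frac1{1+E_+^2}\ge\frac1{4n^2},\qquad\langle\chi|\gamma|\chi\rangle\le e^{-\mu-\beta n}.$$
The test $|\chi\rangle\langle\chi|$ gives the first bound.

Binary distributions with probabilities $p$ and $q$ have purified distance at least $|\sqrt p-\sqrt q|$. Any channel within $1/(4n)$ of $\mathcal N$ therefore passes this test with probability at least $1/(4n)^2$. This gives the second bound. ∎

### D. Remarks on earlier work

The closest results are those of Faist, Sagawa and their coauthors [4,5]. They prove reversibility for ergodic states with translation-invariant local Hamiltonians, and they raise the question of inhomogeneous and disordered systems. Their operations are more restrictive than ours, and their states need not come from shallow circuits, so neither result contains the other. Anshu, Harrow and Soleimanifar [8] bound a related quantity for states, the entanglement spread of gapped ground states.

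Recent work establishes the strong converse for tensor powers of two channels [9,10] and a generalized channel Stein lemma [11]. It also shows that equipartition can fail for general pairs of channels [12]. These results concern repeated uses of a fixed channel. Theorem 1 concerns a single many-body channel and an arbitrary Gibbs state.

Several of our tools have precedents.

- Proposition 1(i) is an Efron–Stein-type bound. Polyanskiy and Verdú use classical bounds of this kind for information densities [13].
- Lemma 5 follows the idea of Marton's transportation method [14]. A quantum version, with site-wise Lipschitz constants, is developed in Ref. [15].
- Lemma 3 is a standard type of conditional variance estimate [16].
- Reducing channel smoothing to individual inputs by minimax is a known technique; compare Ref. [3].
- Appendix A.3 uses random product measurements to compare few-body operators with their values on product states, as in Ref. [17]. Appendix A.4 uses a commutator estimate of the kind in Ref. [18].

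## V. Discussion

The reversibility theorem of Ref. [1] extends well beyond noninteracting outputs. For few-body Hamiltonians it holds for all product channels exactly when $\Gamma(H)=o(n^2)$. For Hamiltonians of bounded local strength it holds for all noisy lattice circuits of depth $o(L)$, and it can fail at depth proportional to $L$.

Three questions remain open. We do not know whether the factor $1/\varepsilon$ in the distillation bound is optimal. The lower bound of Theorem 2 uses site-dependent bases, so the criterion for strictly identical channels may be weaker. Finally, we treat the $n$-site channel as a single use and do not address adaptive access to individual sites.

## Appendix A: Detailed Proofs

We identify $AE$ with $A'B_1\cdots B_M$ through $U$, and put
$$Q_i=\mathbb 1-|0\rangle\langle0|_{B_i},\qquad Q=\sum_iQ_i .$$
The unit vectors in $\ker Q\subseteq RAE$ are exactly the purified outputs $V\psi$. Operators on $B_i$ commute with all operators on $R$ and on the output sites outside $S_i$.

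For any unit vector $\Phi$ on $RA$ and an environment $E$, define
$$g(\Phi)=D(\Phi_{RA}\|\Phi_R\otimes\gamma),\qquad I_\Phi=\ln\Phi_E-\ln\Phi_R-\ln\gamma .$$
Logarithms are set to zero on kernels. The three terms of $I_\Phi$ commute. The Schmidt decomposition gives $f(\Phi_E)\Phi=f(\Phi_{RA})\Phi$ for any function $f$. It also shows that the spectral distribution of $I_\Phi$ in $\Phi$ is that of $\xi(\Phi_{RA}\|\Phi_R\otimes\gamma)$.

Along any smooth curve of unit vectors,
$$\frac{d}{du}g(\Phi_u)=2\operatorname{Re}\langle\Phi_u|I_{\Phi_u}|\dot\Phi_u\rangle .\tag{A1}$$
This holds even where ranks change. Indeed, each marginal entropy equals $-\frac12\operatorname{tr}\eta(\hat X)$, where $\hat X$ is the Hermitian dilation of the coefficient matrix of $\Phi$ and $\eta(x)=x^2\ln x^2$ is continuously differentiable.

### 1. Proof of Proposition 1

We need three lemmas.

**Lemma 3.** For a state $\rho_{XY}$, the variable $\xi=\xi(\rho_{XY}\|\mathbb 1_X\otimes\rho_Y)$ satisfies $\mathbb E\cosh\xi\le|X|$ and $\sqrt{\mathbb E\xi^2}\le\ln(2|X|)$.

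*Proof.* Put $\sigma=\mathbb 1_X\otimes\rho_Y$. The standard inequality $\rho\le|X|\sigma$ gives $\mathbb Ee^\xi=\operatorname{tr}\rho^2\sigma^{-1}\le|X|$. Also $\mathbb Ee^{-\xi}\le\operatorname{tr}\sigma=|X|$. Since $x\mapsto\cosh\sqrt x$ is convex, $\cosh\sqrt{\mathbb E\xi^2}\le|X|$. ∎

**Lemma 4.** For every unit vector $\Psi\in\ker Q$ and every real $s$,
$$\big\|\sqrt Q\,e^{\mathrm isI_\Psi}\Psi\big\|\le v|s| .$$

*Proof.* Let $\rho=\Psi_{RA}$, $\sigma_i=\mathbb 1_{S_i}\otimes\operatorname{tr}_{S_i}\rho$ and $\chi=\Psi_E^{\mathrm is}\Psi=\rho^{\mathrm is}\Psi$. Since $Q_i$ commutes with $\sigma_i$ and annihilates $\Psi$, Lemma 3 gives
$$\|Q_i\chi\|^2\le\|(\rho^{\mathrm is}-\sigma_i^{\mathrm is})\Psi\|^2=\mathbb E\big|e^{\mathrm is\xi(\rho\|\sigma_i)}-1\big|^2\le s^2\ell_i^2 .$$

Next let $\chi_u=e^{\mathrm iu\beta H}\chi$ and $y(u)=\langle\chi_u|Q|\chi_u\rangle$. Because $[Q_i,H]=[Q_i,\partial_{S_i}H]$,
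$$|y'(u)|\le2\beta\sum_i\|Q_i\chi_u\|\,\|(\partial_{S_i}H)\chi_u\|\le2\beta\sqrt{y(u)}\,\Big\|\sum_i(\partial_{S_i}H)^2\Big\|^{1/2}.$$
Integrating gives $\sqrt{y(s)}\le v|s|$. The remaining factor $\Psi_R^{-\mathrm is}$ commutes with $Q$. ∎

**Lemma 5.** Every unit vector $\Phi$ on $RAE$ satisfies $g(\Phi)\le\mu+\pi v\|\sqrt Q\,\Phi\|$.

*Proof.* Add to the environment a copy $B_i'$ of each $B_i$, in the state $|0\rangle$. Define the commuting anti-Hermitian operators
$$G_i=\sum_{b\ne0}\big(|0,b\rangle\langle b,0|-|b,0\rangle\langle0,b|\big)_{B_iB_i'},$$
and let $\Phi_u=e^{u\sum_iG_i}(\Phi\otimes|0\rangle)$. Then $\|G_i\Phi_u\|=\|Q_i\Phi\|$ for all $u$.

At $u=\pi/2$ every $B_i$ is in the state $|0\rangle$. The marginal on $RA$ is then an output of $\mathcal N$, so $g(\Phi_{\pi/2})\le\mu$.

Suppose that $Y$ and $Y_i$ are Hermitian and $[Y_i,G_i]=0$. Then $\operatorname{Re}\langle\Phi_u|Y_iG_i|\Phi_u\rangle=0$, and Cauchy–Schwarz yields
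$$\big|2\operatorname{Re}\langle\Phi_u|Y|\dot\Phi_u\rangle\big|\le2\|\sqrt Q\,\Phi\|\Big(\sum_i\|(Y-Y_i)\Phi_u\|^2\Big)^{1/2}.\tag{A2}$$

Let $\rho$ be the $RA$ marginal of $\Phi_u$, and define $\sigma_i$ as in Lemma 4. Take $Y=\ln\rho-\ln\rho_R-\ln\gamma$, so that $Y\Phi_u=I_{\Phi_u}\Phi_u$. Define $Y_i$ by
$$Y-Y_i=\ln\rho-\ln\sigma_i+\beta\,\partial_{S_i}H .$$
Then $Y_i$ acts only on $R$ and the output sites outside $S_i$, so it commutes with $G_i$. By Lemma 3 and the triangle inequality, the last factor of (A2) is at most $v$. Integrate (A1) over $[0,\pi/2]$. ∎

*Proof of Proposition 1(i).* Let $\Psi=V\psi$, and let $\Pi$ project onto $\ker Q$. The vector $\Psi$ maximizes $g$ on the unit sphere of $\ker Q$, so (A1) gives $\Pi I_\Psi\Psi=\mu\Psi$. Since $\mathbb 1-\Pi\le Q$,
$$\operatorname{Var}\xi_\psi=\|(\mathbb 1-\Pi)I_\Psi\Psi\|^2\le\|\sqrt Q\,I_\Psi\Psi\|^2\le v^2 .$$
The last step is the limit $s\to0$ of Lemma 4. ∎

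*Proof of Proposition 1(ii).* We filter the purified output onto large values of $I_\Psi$ and apply Lemma 5 to the result.

Let $f$ be the Parzen window. It equals $1-6x^2+6|x|^3$ for $|x|\le\frac12$, equals $2(1-|x|)^3$ for $\frac12\le|x|\le1$, and vanishes elsewhere. It is the characteristic function of a real random variable $T$ with $\mathbb ET^2=12$, and $f\ge\frac14$ on $[-\frac12,\frac12]$.

Fix $w>0$ and $\Psi=V\psi$. Define $p$ and, if $p>0$, the unit vector $\Phi$ by
$$\sqrt p\,\Phi=f\Big(\frac{I_\Psi-\mu-2w}{w}\Big)\Psi=\mathbb E\Big[e^{-\mathrm iT(\mu+2w)/w}\,e^{\mathrm iTI_\Psi/w}\Psi\Big].$$
This vector has three properties.

- The support of $f$ gives $\langle\Phi|I_\Psi|\Phi\rangle\ge\mu+w$.
- Lemma 4 gives $\|\sqrt Q\,\Phi\|\le\sqrt{12}\,v/(w\sqrt p)$.
- Each vector in the average has $R$ marginal $\Psi_R$. Cauchy–Schwarz therefore gives $p\Phi_R\le\Psi_R$, so $D(\Phi_R\|\Psi_R)\le\ln(1/p)$.

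The marginal $\Phi_E$ is supported within $\Psi_E$. Expanding the definitions,
$$g(\Phi)=\langle\Phi|I_\Psi|\Phi\rangle+D(\Phi_E\|\Psi_E)-D(\Phi_R\|\Psi_R)\ge\mu+w-\ln(1/p).$$
Lemma 5 now gives
$$w\le\ln\frac1p+\frac{11v^2}{w\sqrt p}.$$
Put $y=vp^{-1/4}/w$. Since $\ln(1/p)\le\frac4ep^{-1/4}$ and $v\ge\ln4$, we obtain $1\le1.1y+11y^2$. This forces $y\ge\frac14$, that is, $p\le(4v/w)^4$. Hence
$$\Pr\big[\tfrac32w\le\xi_\psi-\mu\le\tfrac52w\big]\le16\,(4v/w)^4 .$$

The intervals with $w=\frac23r(\frac53)^j$, for $j\ge0$, cover $[r,\infty)$. Summing the bounds gives $(12v/r)^4/(1-0.6^4)\le(13v/r)^4$. ∎

### 2. Proof of Lemma 1

For $K:A'\to AE$, put $|K\rangle=\sum_x|x\rangle_R\otimes K|x\rangle$. Let $\|K\|_\gamma$ be the largest singular value of $\gamma^{-1/2}|K\rangle$ across the cut $RA:E$. This is a norm, and it satisfies $\|KX\|_\gamma\le\|K\|_\gamma\|X\|$. By Choi's criterion, the map $\|K\|_\gamma^2\,\mathcal T^\beta-\operatorname{tr}_EK(\cdot)K^\dagger$ is completely positive.

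Set $b=a+\frac12\ln(8/\varepsilon^2)$ and
$$h(z)=\frac1{1+e^{z-b}}=\tfrac12e^{(b-z)/2}\operatorname{sech}\frac{z-b}2 .$$
For a full-rank state $\rho$ on $R$, let $\Psi=\rho^{1/2}|V\rangle$ and $|K\rangle=\rho^{-1/2}h(I_\Psi)\Psi$.

The function $\operatorname{sech}$ is a characteristic function. Hence $|K\rangle$ is an average of phase multiples of the vectors
$$\tfrac12e^{b/2}\,e^{\mathrm isI_\Psi}\gamma^{1/2}\Psi_E^{-1/2}\Psi .$$
The unitary $e^{\mathrm isI_\Psi}$ commutes with $\gamma$ and factorizes across $RA:E$. All nonzero singular values of $\Psi_E^{-1/2}\Psi$ equal one. Therefore $\|K\|_\gamma\le\frac12e^{b/2}$.

Since $0\le1-h(z)\le\min\{1,e^{z-b}\}$,
$$\langle V-K|\rho|V-K\rangle=\mathbb E\big(1-h(\xi_\psi)\big)^2\le\frac{\varepsilon^2}8+e^{2(a-b)}=\frac{\varepsilon^2}4 .$$
By compactness of the ball $\{\|K\|_\gamma\le\frac12e^{b/2}\}$, such a $K$ also exists for singular $\rho$. The left side is convex in $K$ and linear in $\rho$. The minimax theorem therefore gives a single $K$ in the ball with $\|V-K\|\le\varepsilon/2$.

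The singular values of this $K$ lie within $\varepsilon/2$ of one. The isometry $W=K(K^\dagger K)^{-1/2}$ thus satisfies $\|W-V\|\le\varepsilon$ and $\|W\|_\gamma\le e^{b/2}$. The channel $\operatorname{tr}_EW(\cdot)W^\dagger$ shows that $D^\varepsilon_\infty\le b$. ∎

### 3. Proofs of Theorem 2 and Eq. (4)

The upper bound is Theorem 1. For the lower bound we construct a product state to which Lemma 2 applies. All constants below depend only on $k$ and $d$.

*Choosing local bases.*— Given rank-one projectors $\phi_1,\dots,\phi_n$, let $\rho_j(\lambda)=\lambda\phi_j+(1-\lambda)\mathbb 1/d$ and $\rho(\lambda)=\bigotimes_j\rho_j(\lambda)$. Define
$$p_j(\lambda)=\operatorname{tr}\Big[H\,\Big((\phi_j-\mathbb 1/d)\otimes\bigotimes_{l\ne j}\rho_l(\lambda)\Big)\Big].$$
This is a polynomial of degree less than $k$, and $\operatorname{tr}[\rho(\lambda)\,\partial_jH]=\lambda p_j(\lambda)$.

With $d\phi$ the product Haar measure, $\Omega(d\phi)=d^n\bigotimes_j\phi_j\,d\phi$ is a POVM. The Haar second-moment formula gives $X=\int\operatorname{tr}[X\rho(d+1)]\,\Omega(d\phi)$ for every operator $X$. By the Kadison–Schwarz inequality,
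$$(\partial_jH)^2\le(d+1)^2\int p_j(d+1)^2\,\Omega(d\phi).$$
Summing over $j$, we can fix $\phi_1,\dots,\phi_n$ such that
$$\Gamma(H)\le(d+1)^2\sum_jp_j(d+1)^2 .\tag{A3}$$

*Variance.*— Let $\lambda\in[0,\frac12]$, $\rho=\rho(\lambda)$ and $X=\ln\rho+\beta H$. The variance of $\xi(\rho\|\gamma)$ is $\Sigma^2=\operatorname{Var}_\rho X$.

In the inner product $\operatorname{tr}[\rho X^\dagger Y]$, centered operators on different sites are orthogonal. The projection of $X$ onto those at site $j$ is $x_j=\operatorname{tr}_{\ne j}[X\bigotimes_{l\ne j}\rho_l]-\operatorname{tr}[\rho X]\,\mathbb 1$. We have $\rho_j\ge\mathbb 1/2d$ and $\|\phi_j-\mathbb 1/d\|_2\le1$. Bessel's inequality and Cauchy–Schwarz then give
$$\Sigma^2\ge\sum_j\operatorname{tr}\rho_jx_j^2\ge\frac1{2d}\sum_j\big(\operatorname{tr}[(\phi_j-\mathbb 1/d)x_j]\big)^2=\frac1{2d}\sum_j\big(u(\lambda)+\beta p_j(\lambda)\big)^2,$$
where
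$$u(\lambda)=\Big(1-\frac1d\Big)\ln\frac{1+(d-1)\lambda}{1-\lambda}.$$

The function $u$ is not a polynomial. On the finite-dimensional space of functions $au+p$ with $\deg p<k$, the functionals $a$ and $p(d+1)$ are therefore well defined and bounded in the $L^2[0,\frac12]$ norm. Thus
$$\int_0^{1/2}(u+\beta p_j)^2\,d\lambda\ge c_1\big(1+\beta^2p_j(d+1)^2\big).$$
Sum over $j$ and use (A3). Some $\lambda\in[0,\frac12]$ then satisfies
$$\Sigma^2\ge c_2v_H^2 .\tag{A4}$$

*Fourth moment.*— Purify each $\rho_j$ to $\Psi_j$ on $A_jE_j$ with $|E_j|=d$, and let $\omega_j$ be its $E_j$ marginal. Put $\Psi=\bigotimes_j\Psi_j$ and
$$Y=\sum_j\ln\omega_j-\ln\gamma-D(\rho\|\gamma).$$
In the state $\Psi$, this $k$-body observable is distributed as the centered information density.

Use the path from Lemma 5 with $B_j=A_jE_j$ and $|0\rangle_{B_j}=\Psi_j$. Starting from any unit vector $\Phi$, the path ends with $AE$ in the state $\Psi$, where $Y$ has mean zero. Apply (A2) with $Y-Y_j=\ln\omega_j+\beta\partial_jH$, noting that $\|\ln\omega_j\|\le\ln(2d)$. Integrating gives
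$$|\langle\Phi|Y|\Phi\rangle|\le\pi v_H\|\sqrt Q\,\Phi\| .$$

The compression of $Y$ to the spectral subspace $Q\le2k$ therefore has norm at most $\pi v_H\sqrt{2k}$. Both $Y\Psi$ and $Y^2\Psi$ lie in that subspace. Using (A4),
$$\|Y^2\Psi\|^2\le2k\pi^2v_H^2\,\Sigma^2\le(2k\pi^2/c_2)\,\Sigma^4 .$$
Lemma 2 applied to the replacer with output $\rho$ gives the lower bound. The states $\rho_j$ all have the same spectrum, as claimed. ∎

*Proof of Eq. (4).*— For $\lambda\in[0,1]$, the number $p_j(\lambda)$ is the expectation of $\partial_jH$ in the state $\phi_j\otimes\bigotimes_{l\neq j}\rho_l(\lambda)$. Equivalence of norms on polynomials of bounded degree gives $|p_j(d+1)|\le C_1\|\partial_jH\|$.

Let $s_j$ be the sign of $p_j(d+1)$. The polynomial
$$(\lambda,x)\mapsto\operatorname{tr}\Big[H\bigotimes_j\rho_j(\lambda+s_jx)\Big]$$
has degree at most $k$ and is bounded by $\|H\|$ on $[\frac14,\frac34]\times[-\frac14,\frac14]$. Its $x$-derivative at $(d+1,0)$ is $\sum_j|p_j(d+1)|$, which is therefore at most $C_2\|H\|$. Insert both estimates into (A3). ∎

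### 4. Proof of Theorem 4(a)

Use the product dilation, so that $Q_j$ acts only on $A_jE_j$ and $|E_j|=d^2$. Hölder duality gives
$$e^{\theta D_\alpha}=\max_{\rho_R,\tau_E}\big\|\big(\rho^{(1-\theta)/2}\otimes\gamma^{-\theta/2}\otimes\tau^{\theta/2}\big)|V\rangle\big\|^2,$$
where $\rho$ and $\tau$ are states. Let $\Phi$ be the normalized vector at a maximizer, and put $\Psi=\rho^{1/2}|V\rangle$.

For fixed $\rho$, the objective is $\operatorname{tr}[\tau^\theta X]$ for some $X\ge0$ with the same support as $\Psi_E$. It is maximized only at $\tau\propto X^{1/(1-\theta)}$, which gives $\Phi_E=\tau$. In the same way, $\Phi_R=\rho$. Hence
$$e^{-\theta I_\Phi/2}\Phi=e^{-\theta D_\alpha/2}\Psi .$$
Taking norms and applying Jensen's inequality gives $D_\alpha\le g(\Phi)$.

It remains to bound $\|Q_j\Phi\|$. Put $s=\theta\beta/2$, $H_j=\sum_{X\not\ni j}h_X$ and $\tau_j=\mathbb 1_{E_j}\otimes\operatorname{tr}_{E_j}\tau$. The vector
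$$\Xi_j=\big(e^{sH_j}e^{-sH}\otimes\tau_j^{\theta/2}\tau^{-\theta/2}\big)\Phi$$
is proportional to $e^{sH_j}\tau_j^{\theta/2}\rho^{-\theta/2}\Psi$, so $Q_j\Xi_j=0$.

An $r$-fold nested commutator of $H_j$ with $h_X$ has norm at most $(2kJ)^rr!\,\|h_X\|$, because each term entering the $l$-th commutator acts on at most $lk$ sites. For $0\le u\le1/(4kJ)$, summing the series gives $\|e^{uH_j}(H-H_j)e^{-uH_j}\|\le2J$. Since $s\le1/(4kJ)$, Grönwall's inequality yields
$$\|e^{sH_j}e^{-sH}-\mathbb 1\|\le e^{2Js}-1\le2\beta J\theta\le1 .$$

With $\xi=\xi(\tau\|\tau_j)$, Lemma 3 gives
$$\big\|(\tau_j^{\theta/2}\tau^{-\theta/2}-\mathbb 1)\Phi\big\|^2=\mathbb E\big(e^{-\theta\xi/2}-1\big)^2\le\theta^2\,\mathbb Ee^{|\xi|}\le2d^2\theta^2 .$$
Therefore $\|Q_j\Phi\|\le\|\Phi-\Xi_j\|\le(3d+2\beta J)\theta$. Also $v_H\le(3d+2\beta J)\sqrt n$. Lemma 5 now gives $D_\alpha\le\mu+C\theta n$.

Finally, suppose that $\mathrm{id}_m$ is distilled with fidelity $f$. Feed half of a maximally entangled state into the resulting channel and test for that state. The test passes with probability at least $f$. If $\mathcal N$ is replaced by $\mathcal T^\beta$, it passes with probability $m^{-2}$. Data processing gives $D_\alpha\ge\theta^{-1}\ln f+2\ln m$, which proves the fidelity bound. ∎
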